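# The Leading Constant of Bayesian Private Learning with Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner locates a uniformly random target to within $\varepsilon$ by asking on which side of a hyperplane it lies. An adversary sees the hyperplanes but not the answers, and must be unable to guess the target, even coarsely, with probability above $1/L$. What is the exact coefficient of $\log(1/\varepsilon)$ in the query complexity?

We determine this coefficient in the plane, for unrestricted learners, for every $L$ outside a set of density zero. It is the least integer $m$ with $\binom m2\ge L$. Exceptions do occur: at $L=4$ the coefficient is exactly $11/3$, and it is attained by a strategy with nearly collinear decoys. In every dimension $d$, we show that a learner with finitely many query directions has coefficient at least the least $m$ with $\binom md\ge L$, and that this is attained unless $L=\binom md$.

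The lower bounds combine a search tree built from the queries, a sequential form of proportional sampling, and Hörmander's $L^2$ estimate.

*Keywords:* private active learning, linear queries, hyperplane arrangements, action-information proximity.

## 1 Introduction

How many decoys can a single query serve? In one dimension the answer is essentially one, and Xu (2019) showed that privacy level $L$ therefore multiplies the cost of a search by $L$. In higher dimensions a hyperplane can pass through many decoys at once. For this setting, Xu placed the coefficient of $\log(1/\varepsilon)$ between a multiple of $\delta^{d-1}L$ and $dL$, and asked whether the gap can be narrowed.

This paper seeks the coefficient itself. In the plane it is usually an integer, namely the number of lines needed to create $L$ crossing points. Integrality is unexpected, because a learner may divide her queries among lines in arbitrary proportions. It can also fail, as we show by solving the case $L=4$.

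### 1.1 The Model: Private Learning with Linear Queries

We use the high-dimensional model of Xu (2019). The *target* $X^*$ is uniform on $[0,1)^d$. A *learner strategy* submits $n$ queries $(a_t,c_t)$, with $a_t$ a unit vector, and receives the responses $\mathbb I(\langle a_t,X^*\rangle\le c_t)$. Each query is a function of the earlier responses and of a private random seed $Y$. We write $H_t$ for the hyperplane $\{x:\langle a_t,x\rangle=c_t\}$.

**Definition 1.** A strategy is *$\varepsilon$-accurate* if it outputs $\widehat X$ with $\|\widehat X-X^*\|_\infty\le\varepsilon/2$ almost surely. It is *$(\delta,L)$-private* if every estimator $\widehat X^a$ computed from the queries and independent randomness satisfies
$$\mathbb P\big(\|\widehat X^a-X^*\|_\infty\le\delta/2\big)\le 1/L.$$
The *query complexity* $N_d(\varepsilon,\delta,L)$ is the least $n$ for which some strategy has both properties.

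### 1.2 Notation and Convention

The symbol $\log$ denotes the base-2 logarithm. The parameters $d$, $\delta$ and the integer $L\ge2$ stay fixed as $\varepsilon\to0$, and implicit constants may depend on them. We set
$$k=\log(1/\varepsilon),\qquad b=\lceil\sqrt k\rceil,\qquad m_d(L)=\min\Big\{m\in\mathbb N:\binom md\ge L\Big\}.$$
For real $x$, $\binom x2=x(x-1)/2$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Points are *separated* if their pairwise $\ell_\infty$ distances exceed $\delta/2$.

## 2 Main Results

**Theorem 1 (Query Complexity in the Plane).** *Let $m=m_2(L)$.*

1. *Upper bound: if $L\ne\binom m2$, there is $\delta_0(L)>0$ such that for $\delta\le\delta_0(L)$,*
$$N_2(\varepsilon,\delta,L)\le m\log(1/\varepsilon)+O(1).$$
2. *Lower bound for all $L$: for every $\delta>0$,*
$$\liminf_{\varepsilon\to0}\frac{N_2(\varepsilon,\delta,L)}{\log(1/\varepsilon)}\ge\frac{1+\sqrt{1+8L}}2>m-1.$$
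3. *Matching lower bound: if $L\ge\binom{m-1}2+\sqrt m+15$, the same limit inferior is at least $m$.*

There are $m-1$ values of $L$ with $m_2(L)=m$, and parts 1 and 3 both apply to all but $O(\sqrt m)$ of them.

**Corollary 1.** *For all but $O(x^{3/4})$ of the integers $L\le x$, and every $\delta\le\delta_0(L)$,*
$$N_2(\varepsilon,\delta,L)\sim m_2(L)\log(1/\varepsilon)\quad\text{as }\varepsilon\to0.$$

For example, the coefficient at $L=400$ is $29$, whereas searching the two coordinates separately gives $40$. The corollary does not extend to all $L$, since $m_2(4)=4$.

**Theorem 2 (A Non-Integer Coefficient).** *For every $\delta\le1/8$,*
$$N_2(\varepsilon,\delta,4)\sim\frac{11}3\log(1/\varepsilon)\quad\text{as }\varepsilon\to0.$$

The lower bounds in both theorems hold for every adaptive, randomized learner. Theorem 3, in Section 8, treats all dimensions for learners with a fixed finite set of query directions. It shows in particular that no such learner attains $11/3$.

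## 3 A Motivating Application

Extend the price-learning example of Tsitsiklis, Xu and Xu (2018) to a firm that wants to learn the market values of $d$ goods. Testing a bundle at a price reveals the side of a hyperplane on which the vector of values lies, and competitors can see the tests. In this stylized setting, our results give the cost of confidentiality when bundles come from a fixed menu. They also show that tuning the bundles to the desired accuracy can lower that cost.

## 4 Related Literature

Private sequential learning was introduced by Tsitsiklis, Xu and Xu (2018). Xu (2019) proved the first-order lower bound in one dimension by combining a localized query complexity bound with a proportional-sampling adversary. Our planar argument follows that plan, with new versions of both ingredients.

The closest later work is Xu, Xu and Yang (2021a). They obtain the coefficient $dL^{1/d}$ with axis-parallel queries, and a matching lower bound when the coordinates are searched independently. They conjecture that general half-spaces do not help. Our upper bounds contradict this conjecture, but the main contribution here is the matching lower bounds. Xu, Xu and Yang (2021b) study private convex optimization, with a multidimensional extension for separable functions. Sun and Zhou (2026) study noisy search in one dimension.

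Three of our tools are classical.

- The query forest is a digital search tree with buckets (Coffman and Eve, 1970; Flajolet and Richmond, 1992), built on a randomly shifted grid.
- Lemma 8 adapts the random-order argument associated with the inequalities of Bollobás (1965) and Lubell (1966).
- Lemma 9 uses the method of singular weights, which goes back to Hörmander (1965) and Bombieri (1970) and underlies the vanishing theorem of Nadel (1990).

## 5 Proof Overview

For the upper bound, take $m$ lines in general position and place the target at one of their crossings. Bisecting the offset of each line costs $mk$ queries and locates all $\binom m2$ crossings. For $L=4$ the learner does better by placing three candidates in a strip of height about $\varepsilon^{2/3}$. They behave as collinear points at coarse scales and as a triangle at fine scales.

This example shows what the lower bound must overcome: queries that look parallel can act as independent directions at a finer scale. We proceed in four steps.

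1. *The query forest* (Section 7.1). The adversary stores the queries in a search tree on the space of lines. Two incomparable queries can serve at most one common candidate.
2. *Localized query complexity* (Section 7.2). An accurate learner must serve the target with about $k$ disjoint pairs of incomparable queries.
3. *Counting candidates* (Sections 7.3 and 7.4). Two weighted counts give $11/3$. Sampling the queries in random order gives part 2 of Theorem 1.
4. *From the forest to an arrangement* (Section 7.5). We pass to a limiting weighted line arrangement. Polynomial interpolation forces integrality, and the sampling bound limits the gain from nearly parallel queries.

## 6 The Upper Bounds

### 6.1 Arrangement Bisection

**Proposition 1.** *If $\binom md>L$ and $\delta$ is small enough, there is an $\varepsilon$-accurate, $(\delta,L)$-private strategy that submits $mk+O(1)$ queries in $m$ fixed directions.*

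*Proof.* Take hyperplanes $\langle\alpha_i,x\rangle=\kappa_i$, $1\le i\le m$, in general position and with integer normals. For a $d$-set $I$ of indices, let $A_I$ be the matrix with rows $\alpha_i$, $i\in I$, and put $M=\prod_I|\det A_I|$. For a small constant $\eta$ and $z\in\mathbb Z^d$, define
$$\Pi_{I,z}=\big\{\eta\big(z+A_I^{-1}(\kappa_I+\theta_I)\big):\theta_I\in[0,M)^I\big\}.$$
After multiplying $\kappa$ by a large constant, the sets with a common $z$ are more than $\eta$ apart in $\ell_\infty$. The matrix $MA_I^{-1}$ is integral. Hence, for each $I$, every point lies in exactly $M^d/|\det A_I|$ of the sets $\Pi_{I,z}$.

The learner first queries the facets of all these sets that meet the cube, which is a fixed list of $O(1)$ queries. She picks $I$ uniformly, and then $z$ uniformly subject to $X^*\in\Pi_{I,z}$. This determines $\theta_i$ for $i\in I$, and she draws the other $\theta_i$ independently and uniformly from $[0,M)$.

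For each $i\le m$ she then bisects $\theta_i$ with $k+O(1)$ queries of the form $\langle\alpha_i,x\rangle\le\eta(\langle\alpha_i,z\rangle+\kappa_i+\text{threshold})$. She uses the responses if $i\in I$ and simulates them otherwise. This is $\varepsilon$-accurate.

The queries depend only on $(z,\theta)$. The density of $(I,z,\theta)$ equals $\eta^dM^{-m}/\binom md$ whenever the corresponding point lies in the cube. With probability $1-O(\eta)$, all the sets with the chosen $z$ lie in the cube, and then $I$ is uniform given $(z,\theta)$. For $\delta\le\eta$ the adversary thus succeeds with probability at most $1/\binom md+O(\eta)$, which is at most $1/L$ for small $\eta$. ∎

This proves part 1 of Theorem 1.

### 6.2 The Thin Triangle Strategy

We prove the upper bound in Theorem 2. The learner tracks four points: the target, and three decoys that she samples herself. Each point has a convex *cell* known to contain it. When a query is *addressed* to a point, its cell is cut by that query, using the response for the target and simulation for a decoy.

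**Lemma 1 (Joint Bisection).** *Let two cells have diameters $\rho,\rho'\le2^{-b}$ and lie at distance $\Omega(1)$. Let $a$ be a unit normal of a line meeting both. Then $b$ queries reduce their widths in direction $a$ to $O(2^{-b}\rho)$ and $O(2^{-b}\rho')$.*

*Proof.* In each cell choose a point where $\langle a,x\rangle$ is the midpoint of its range. Address the line through these two points to both cells. Its normal is within $O(2^{-b})$ of $a$, so the width $\omega$ of the first cell becomes at most $\omega/2+O(2^{-b}\rho)$, and likewise for the second. Repeat $b$ times. ∎

Cut the unit square into an $8\times8$ grid. The squares whose two coordinates have prescribed parities form a $4\times4$ array, which is tiled by four L-tetrominoes with horizontal long side. This partitions the grid into quadruples $(B_1,B_2,B_3,B_4)$ of squares at pairwise $\ell_\infty$ distance at least $1/8$. The squares $B_1,B_2,B_3$ lie in one row, from left to right, and $B_4$ is at distance at least $1/8$ from that row.

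Let $\eta=2^{-\lceil2k/3\rceil}$. Divide the row into horizontal strips of height $4\eta$, and each strip into four lanes of height $\eta$. Define a random tuple by choosing a strip and $r\in\mathbb Z/4\mathbb Z$ uniformly, and then choosing independently and uniformly:

- $X_1\in B_1$ and $X_3\in B_3$ in lane $r$;
- $X_2\in B_2$ in lane $r+2$;
- $X_4\in B_4$.

Each $X_i$ is uniform on $B_i$. With $14$ fixed queries the learner finds the quadruple and the index $I$ with $X^*\in B_I$, and sets $X_I=X^*$.

*Phase 1: the common strip.* She bisects for the strip and queries its three lane boundaries, simulating the responses if $I=4$. This takes $2k/3+O(1)$ queries. She then samples the decoys from their conditional law.

*Phase 2: the thin triangle.* Stretch the vertical coordinate by $1/\eta$. Any points of the first three cells now form a triangle with sides $\Theta(1)$ and area $\Omega(1)$. With $O(b)$ queries she reduces these cells to diameter $2^{-b}$.

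She then runs rounds, each of which applies Lemma 1 to the three pairs. A round narrows every cell in two directions at angle $\Omega(1)$, so it multiplies each diameter by $O(2^{-b})$. After $k/(3b)+O(1)$ rounds, or $k+O(\sqrt k)$ queries, the diameters are at most $\varepsilon^{1/3}$. In the original coordinates, the cells have horizontal extent at most $\varepsilon^{1/3}$ and vertical extent at most $\varepsilon$.

*Phase 3: the fourth point.* In the original coordinates, she reduces the fourth cell to diameter $2^{-b}$ with $O(b)$ queries. She then applies Lemma 1 cyclically to the pairs $(1,4),(2,4),(3,4)$. The three joining lines make angles $\Omega(1)$ with each other and with the horizontal.

Two consecutive calls therefore multiply the fourth diameter by $O(2^{-b})$. A call on $(i,4)$ changes the diameter of cell $i$ from $\rho$ to $O(2^{-b}\rho+\varepsilon)$. After $2k/b+O(1)$ calls, or $2k+O(\sqrt k)$ queries, all four diameters are $O(\varepsilon)$. A further $O(1)$ queries bring all four below $\varepsilon/2$.

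The total is $\frac{11}3k+O(\sqrt k)$. The queries are a function of $(X_1,\dots,X_4)$, whose law does not depend on $I$. Hence $I$ is uniform given the tuple. The four points are almost surely more than $1/8$ apart, so the strategy is $(\delta,4)$-private for $\delta\le1/8$. ∎

## 7 The Lower Bounds

Fix a sequence $\varepsilon\to0$ and accurate, private strategies with $n$ queries, where $n/k\to W<\infty$. We must bound $W$ from below. Constants may now depend on $W$. Privacy enters only through the following observation, which holds in any dimension.

**Lemma 2.** *Let $\mathcal P\subseteq[0,1)^d$ be determined by the queries and the adversary's randomness, and suppose that $X^*\in\mathcal P$ w.h.p. For small $\varepsilon$, some realization of $\mathcal P$ contains $L$ separated points.*

*Proof.* Otherwise $\mathcal P$ is always covered by $L-1$ cubes of side $\delta$, centred on a maximal separated subset. Reporting the centre of a cube of side $\delta$ with largest posterior probability then succeeds with probability at least $(1-o(1))/(L-1)>1/L$. ∎

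For the rest of this section, $d=2$.

### 7.1 The Query Forest

The adversary draws $\theta_0$ uniformly from $[0,2\pi)$ and $U$ uniformly from $[0,1]$. She identifies the line $x_1\cos\theta+x_2\sin\theta=c$, where $\theta\in[\theta_0,\theta_0+\pi)$, with the point $(\theta,c)$. On this parameter plane she draws nested square grids of sides
$$w_j=2^{-(j+U)b},\qquad j=0,1,2,\dots,$$
with a common uniformly random shift. A square of side $w_j$ is a *node* of *depth* $j$.

Each query in turn is *stored* at the shallowest node that contains it and holds fewer than $b$ queries. Let $j(t)$ be the depth at which query $t$ is stored. A node is *full* once it holds $b$ queries, and its first query is its *founder*.

Write $s\prec t$ if $s$ is stored at a proper ancestor of the node of $t$, or if they share a node and $s<t$. This is a *forest order*, meaning that the predecessors of any element form a chain. Note that $s\prec t$ implies $s<t$. The queries that *serve* a point $p$ are
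$$S_p=\{t:\operatorname{dist}(p,H_t)\le w_{j(t)}/k^4\}.$$

Call the grid *good* if two conditions hold. Every query angle is at least $k^{-2}$ from the ends of its range, and for all $j\le n$ every query is at least $w_j/k^3$ from the boundary of its square of depth $j$. By a union bound, the grid is good with probability $1-O(1/k)$.

**Lemma 3.** *Let the grid be good, let $k$ be large, and put $j=\min\{j(s),j(t)\}$. If $H_s$ and $H_t$ both pass within $O(w_j/k^4)$ of two separated points of the unit square, then $s$ and $t$ are comparable. In particular, $S_p\cap S_q$ is a chain for separated $p,q$.*

*Proof.* The two angles differ by $O(w_j/k^4)$ modulo $\pi$. Neither is near an end of the range, so both parameters differ by $O(w_j/k^4)$. The lines therefore lie in the same square of depth $j$. ∎

### 7.2 Localized Query Complexity

**Proposition 2.** *W.h.p., $S_{X^*}$ contains $\nu=\lceil k-k^{3/4}\rceil$ disjoint pairs of incomparable queries.*

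The proof occupies this subsection. Put $E=\sqrt k\log k$.

**Cells and information.** Let $C_0$ be the dyadic square of side $2^{-2b}$ containing $X^*$, and condition on $C_0$, $Y$ and the grid. Let $C_t$ be the closure of the part of $C_0$ consistent with the first $t$ responses. Given those responses, $X^*$ is uniform on $C_t$. Writing $|C|$ for area, define
$$\iota_t=\log\frac{|C_{t-1}|}{|C_t|}\ge0,\qquad\iota(T)=\sum_{t\in T}\iota_t,\qquad V_t=\log\frac1{|C_t|}=4b+\iota([1,t]).$$
We use three further measurements:

- $\omega_t$ is the width of $C_{t-1}$ normal to $H_t$;
- $2^{-z_t}$ is the minimum width of $C_t$;
- $2^{-v_t(e)}$ is the length of the chord of $C_t$ through $X^*$ in direction $e$.

Query $t$ *cuts the $e$-chord* if it splits that chord of $C_{t-1}$ into two pieces of positive length. By accuracy, $C_n$ almost surely fits in a square of side $\varepsilon$. Area is at most minimum width times diameter, so
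$$V_n\ge2k,\qquad v_n(e)\ge k-1,\qquad V_n\ge z_n+k-1,\qquad V_t\ge z_t.\tag{1}$$

The next lemma is proved in Appendix A.1.

**Lemma 4.**

*(a) W.h.p., $X^*+k^{-2}(C_{t-1}-C_{t-1})\subseteq C_t$ for all $1\le t\le n$.*

*(b) W.h.p., the following holds whenever $t_1\le t_2$ and $e$ is the direction of some $H_s$ with $s\le t_1+1$. If $T$ is the set of queries in $(t_1,t_2]$ that cut the $e$-chord, then*
$$v_{t_2}(e)-v_{t_1}(e)\le\iota(T)+4\log k.$$

*(c) If membership of each $t$ in $T$ is decided before response $t$, then $\mathbb P(\iota(T)>|T|+x)\le2^{-x}$.*

We work on the events in (a) and (b). Part (a) gives
$$\operatorname{dist}(X^*,H_t)\ge k^{-2}\omega_t,\qquad\text{and}\qquad\rho e\in C_t-C_t\ \Longrightarrow\ 2^{-v_t(e)}\ge k^{-2}\rho.\tag{2}$$

**Anchors.** A query may be stored too deep to serve the target even though it was informative. We charge such a query to a node higher up.

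Call $t$ *active* if $H_t$ splits $C_{t-1}$ into two parts of positive area. Only active queries have $\iota_t>0$ or cut a chord. For active $t$, let $i(t)$ be the largest $i$ with $\omega_t\le w_i$; it exists because $\operatorname{diam}C_0\le w_0$. The *anchor* of $t$ is the node of depth $\min\{i(t),j(t)\}$ containing $H_t$. Call $t$ *displaced* if $i(t)<j(t)$. A displaced query arrives after its anchor is full, and any other active query is stored at its anchor.

Call a node of depth $j$ *near* if it contains a line within $w_j$ of $X^*$. Every anchor is near. Let $S^+$ be the set of queries stored at near nodes.

We will use the following fact twice.

> (∗) If $\omega_t\ge w_{j+1}/2$ and $H_t$ makes an angle at most $w_j$ with $e$, then $t$ does not cut the $e$-chord.

Indeed, by (2), any crossing with the line $X^*+\mathbb Re$ is at distance at least $k^{-2}2^{-b-1}>\operatorname{diam}C_0$ from $X^*$.

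**Lemma 5.** *W.h.p., for every node, the queries anchored there have total information at most $b+O(\log k)$.*

*Proof.* If none of them is displaced, they are among the at most $b$ queries stored there. Apply Lemma 4(c), with a union bound over the $n$ possible founders.

Otherwise, let $j$ be the depth of the node, and let $t_1$ and $t_2$ be the first and last queries anchored there. Then $t_2$ is displaced, so $\omega_{t_2}>w_{j+1}$. The widths of a subset of $C_0$ normal to two lines of the node differ by at most $w_j\operatorname{diam}C_0\le w_{j+1}/2$. Hence every query $t$ anchored there has $\omega_t\ge w_{j+1}/2$. By (∗), none of them cuts the $e$-chord, where $e$ is the direction of $H_{t_1}$.

Let $\omega(t)$ be the width of $C_t$ normal to $e$. By convexity and (2),
$$\tfrac12\,2^{-v_t(e)}\omega(t)\le|C_t|\le k^2\,2^{-v_t(e)}\omega(t).$$
We have $\omega(t_1-1)\le w_j$. By Lemma 4(a), $\omega(t_2)\ge k^{-2}\omega(t_2-1)\ge k^{-2}w_{j+1}/2$. Therefore
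$$\iota([t_1,t_2])\le v_{t_2}(e)-v_{t_1-1}(e)+b+O(\log k)\le\iota(T)+b+O(\log k),$$
where $T\subseteq[t_1,t_2]$ is the set of queries that cut the $e$-chord. The anchored queries lie in $[t_1,t_2]\setminus T$, which proves the claim. ∎

Fix a nonempty node $u$. Let $\mathcal D$ be the family consisting of $u$ and its descendants, and let $\mathcal O$ be the family of nodes incomparable with $u$. For a family $\mathcal F$ of nodes, let $\iota(\mathcal F)$ be the information of the queries anchored in $\mathcal F$.

**Lemma 6.** *W.h.p., $2\iota(\mathcal O)+\iota(\mathcal D)\ge2k-O(E)$ for every nonempty node $u$.*

*Proof.* We begin with two geometric estimates. First, suppose that $t$ cuts the $e$-chord and that $H_t$ makes an angle at most $w_j$ with $e$. Then $\operatorname{dist}(X^*,H_t)\le w_j2^{-v_t(e)}$, so (2) gives
$$v_t(e)\le z_t-jb+O(\log k).\tag{3}$$

Second, suppose that $e$ and $e'$ make an angle at most $w_j$. The symmetric convex set $C_t-C_t$ contains $2^{-v_t(e)}e$ and the disc of radius $2^{-z_t}$. It therefore contains $\rho e'$ for $\rho=\frac12\min\{2^{-v_t(e)},2^{-z_t}/w_j\}$, and (2) gives
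$$v_t(e')\le\max\{v_t(e),\,z_t-jb\}+O(\log k).\tag{4}$$
The same disc shows that $v_t(e)\le z_t+2\log k$ for every $e$.

Let $u_0,\dots,u_J=u$ be the path to $u$, so that $J\le n/b$. Let $t_j$ be the founder of $u_j$, and let $e_j$ be the direction of $H_{t_j}$. Let $r_t$ be the information of the queries up to time $t$ that are anchored in $\mathcal O$. Before time $t_j$, every anchor is in $\mathcal O$ or among $u_0,\dots,u_{j-1}$. By Lemma 5,
$$z_t\le V_t\le r_t+jb+O(E)\qquad\text{for }t<t_j.\tag{5}$$
From time $t_j$ on, any query anchored at $u_i$ with $i<j$ is displaced. By (∗), it does not cut the $e_j$-chord.

Put $\Delta_j=v_{t_j-1}(e_j)-r_{t_j-1}$. By (5), $\Delta_0\le O(E)$. Let $j<J$. During $[t_j,t_{j+1})$, a query that cuts the $e_j$-chord is anchored in $\mathcal O$ or at $u_j$. In the latter case, (3) and (5) give $v_t(e_j)-r_t\le O(E)$ at that time.

Apply Lemma 4(b) from the last such time, or from $t_j-1$ if there is none, up to $t_{j+1}-1$. Then change direction using (4) and (5). The result is
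$$\Delta_{j+1}\le\max\{\Delta_j,\,O(E)\}+O(\log k),$$
with constants independent of $j$. Hence $\Delta_J\le O(E)$.

From time $t_J$ on, only queries anchored in $\mathcal O$ or $\mathcal D$ cut the $e_J$-chord. If none from $\mathcal D$ does, Lemma 4(b) and (1) give $k\le\iota(\mathcal O)+O(E)$, and we are done.

Otherwise let $t$ be the last one that does. Lemma 4(b) gives $v_t(e_J)\ge k-\iota(\mathcal O)-O(\log k)$. By (3),
$$z_n\ge z_t\ge k-\iota(\mathcal O)+Jb-O(\log k).$$
On the other hand, (1) and Lemma 5 give
$$z_n+k-1\le V_n\le Jb+\iota(\mathcal O)+\iota(\mathcal D)+O(E).$$
Combining the last two displays proves the lemma. ∎

**From information to counts.** Let $N(\mathcal F)$ be the number of queries of $S^+$ stored in $\mathcal F$. We claim that w.h.p., for every $u$,
$$\iota(\mathcal F)\le N(\mathcal F)+O(E)\tag{6}$$
when $\mathcal F$ is $\mathcal O$, $\mathcal D$, or the family of all nodes.

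At most $n/b$ nodes are full at the end, and Lemma 5 accounts for those. The queries anchored at the other nodes of $\mathcal F$ are exactly the active, non-displaced queries stored there, and they belong to $S^+$. Once we specify the indices of the founders of $u$ and of the full nodes, membership in this set is decided before each response. There are $2^{O(E)}$ such specifications, so Lemma 4(c) and a union bound prove (6).

By (1), (6) and Lemma 6,
$$|S^+|\ge2k-O(E),\qquad2N(\mathcal O)+N(\mathcal D)\ge2k-O(E)\quad\text{for every nonempty }u.\tag{7}$$
The following matching lemma is proved in Appendix A.2.

**Lemma 7.** *Let $\nu_0$ be the largest number of disjoint incomparable pairs in a finite forest order $S$. Either $2\nu_0\ge|S|-1$, or some $y\in S$ satisfies*
$$2\nu_0\ge2\,\#\{t\text{ incomparable with }y\}+\#\{t\succ y\}-1.$$

Apply it to $S^+$, and let $u$ be the node of $y$. The first count equals $N(\mathcal O)$, and the second is at least $N(\mathcal D)-b$. By (7), $S^+$ contains $k-O(E)$ disjoint incomparable pairs.

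Finally, every line in a near node of depth $j$ is within $4w_j$ of $X^*$. So each $t\in S^+\setminus S_{X^*}$ satisfies $w_j/k^4<\operatorname{dist}(X^*,H_t)\le4w_j$ for some $j$. The variable $U$ is independent of these distances, so for each $t$ this has probability $O((\log k)/b)$. By Markov's inequality, $|S^+\setminus S_{X^*}|\le k^{3/4}/2$ w.h.p. This proves Proposition 2. ∎

Now apply Lemma 2. Take $\mathcal P$ to be the set of points $p$ for which $S_p$ contains $\nu$ disjoint incomparable pairs, or the empty set if the grid is not good. For each small $\varepsilon$ we obtain a query sequence, a good grid, and $L$ separated points, called *candidates*, with two properties:

- **(C1)** For distinct candidates $p,q$, the set $S_p\cap S_q$ is a chain.
- **(C2)** Each $S_p$ contains $\nu\sim k$ disjoint incomparable pairs. We fix them and call them the *pairs of $p$*.

The rest of the argument is deterministic. Let $Z_t$ be the set of candidates served by $t$.

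### 7.3 Four Candidates

We complete the proof of Theorem 2. Let $L=4$ and $A=\{t:|Z_t|\ge3\}$. We count the pairs in two ways.

First, let each $t\notin A$ pay $1/|Z_t|$ to each candidate it serves. Let each $t$ with $|Z_t|=3$ pay $1/2$ to each, and let those with $|Z_t|=4$ pay nothing. By (C1), a query of the last kind can be paired only with a query that serves a single candidate. Every pair of $p$ therefore pays $p$ at least $1$, and
$$4\nu\le n+|A|/2.\tag{8}$$

For the second count, note that any two members of $A$ share two candidates, so $A$ is a chain. Let $Z$ consist of three candidates served by its last element, or any three if $A$ is empty. A query that serves two members of $Z$ is comparable with that last element, and hence with all of $A$.

Let each $t\notin A$ pay $1/|Z_t\cap Z|$ to each member of $Z_t\cap Z$, and let members of $A$ pay nothing. If a pair of $p\in Z$ meets $A$, its other member pays $p$ exactly $1$. Otherwise both members pay at least $1/2$. Thus
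$$3\nu\le n-|A|.\tag{9}$$
Adding (9) to twice (8) gives $11\nu\le3n$, so $W\ge11/3$. ∎

### 7.4 Sequential Proportional Sampling

We now draw queries in random order until two of them are incomparable. At most one candidate is served by everything drawn.

**Lemma 8.** *Let $\Omega$ be a finite forest order, with subsets $S_p$ whose pairwise intersections are chains. Suppose that $S_p$ contains $\nu_p\ge1$ disjoint incomparable pairs and that $|\Omega\setminus S_p|\le r_p$. Then*
$$\sum_p\frac{2\nu_p^2}{(\nu_p+r_p)(2\nu_p+r_p)}\le1.$$

*Proof.* Take $i$ disjoint incomparable pairs, and delete each of their elements independently with probability $q$. We claim that the survivors form a chain, possibly empty, with probability at most $2q^i-q^{2i}$. This is trivial for $i=0$.

For the inductive step, let $\{s,t\}$ be a pair with the fewest common predecessors. Any element $x$ of another pair is incomparable with $s$ or with $t$. Otherwise $x$ would precede both, and its own pair would have fewer common predecessors.

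The other pairs are deleted entirely with probability $y=q^{2i-2}$. By induction they leave a nonempty chain with probability at most $2q^{i-1}-2y$, and in that case a specified one of $s,t$ must be deleted. The probability of a chain is thus at most
$$y(2q-q^2)+(2q^{i-1}-2y)q=2q^i-q^{2i}.$$

Give the elements of $\Omega$ independent exponential arrival times of rate $1$. Let $\mathcal E_p$ be the event that the elements arriving before the first element of $\Omega\setminus S_p$ do not form a chain. These events are disjoint: if two of them held, the shorter of the two prefixes would be a non-chain inside some $S_p\cap S_{p'}$.

Put $r=|\Omega\setminus S_p|$. If $r=0$, then $\mathcal E_p$ is certain. Otherwise the claim gives
$$\mathbb P(\mathcal E_p)\ge\int_0^\infty re^{-rx}(1-e^{-\nu_px})^2\,dx=\frac{2\nu_p^2}{(\nu_p+r)(2\nu_p+r)}.\qquad∎$$

Taking $\nu_p=\nu$ and $r_p=n-2\nu$ yields $L\le\binom{n/\nu}2$. Hence $L\le\binom W2$, which is part 2 of Theorem 1.

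### 7.5 From the Forest to a Weighted Arrangement

Integrality comes from the next lemma, which is proved in Appendix A.3.

**Lemma 9 (Interpolation).** *Let finitely many hyperplanes $H\subset\mathbb R^d$ have masses $\mu_H\ge0$ with total $\Lambda$. Let $Z$ be a finite set of points. Suppose that for each $p\in Z$ and each intersection $F$ of some of the hyperplanes through $p$, including $F=\mathbb R^d$,*
$$\sum_{H\ni p,\ H\not\supseteq F}\mu_H\ge\dim F.$$
*Then $|Z|\le\binom{\lfloor\Lambda\rfloor}d$.*

To prove part 3 of Theorem 1, we assume $W<m$ and show that $L<\binom{m-1}2+\sqrt m+15$. We pass to subsequences so that each of the finitely many counts below, divided by $k$, converges. The limit is called its *mass*.

**Step 1: the limit arrangement.** Take the line through two candidates, and let $\tau$ be the largest distance of a candidate from it. We may assume that $\tau$ is always zero or always positive. If it is positive, stretch the normal direction by $\sqrt2/\tau$. Along a subsequence, the candidates converge to $L$ distinct points, which are collinear only in the case $\tau=0$.

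Call $t$ *single* if $|Z_t|\le1$. Otherwise call it *narrow* if $w_{j(t)}<\tau$, and *wide* if $w_{j(t)}\ge k^4\tau$. The remaining queries all have the same depth, because $k^4<2^b$. By (C1) there are at most $b\binom L2$ of them, and we discard them together with their pairs.

If $t$ is narrow, the triangles in $Z_t$ have area $O(\tau/k^4)$ before stretching. So $Z_t$ becomes collinear in the limit, and we assign $t$ to that limit line.

Suppose that a wide query exists, so that $\tau\le k^{-4}$. In the original coordinates, every non-single query $t$ then passes within $O(\tau+w_{j(t)}/k^4)$ of all the candidates. By Lemma 3, a wide query is comparable with every non-single query. It can therefore be paired only with single ones.

Let $c_p$ be the mass of the pairs of $p$ that contain a wide query. Deleting all wide queries and their partners frees mass at least $\max_pc_p+\sum_pc_p$. We spend this mass on replacement pairs.

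Any points $p_1,\dots,p_r$ can each be placed on two of $r+1$ distinct lines. Start with a line through $p_1$. At step $i$ add the line $p_ip_{i+1}$, unless it is already present or $i=r$, in which case add any new line through $p_i$. Apply this construction to $\{p:c_p>x\}$ and integrate over $0<x<\max_pc_p$. This costs mass $\max_pc_p+\sum_pc_p$, and it gives each $p$ replacement pairs of mass $c_p$ whose members lie on different lines.

Last, assign the remaining single queries in pairs of $p$ to two new lines through $p$, splitting any pair of two single queries between them.

We now have finitely many lines with masses $\mu_\ell$ of total at most $W$. Each candidate has disjoint pairs of total mass $1$, which use mass $2$ from the lines through it. Any pair of $p$ with both members on one line consists of incomparable narrow queries in $S_p$.

**Step 2: the gain from nearly parallel queries.** Fix a line $\ell$ and put $\beta_\ell=\mu_\ell-1$. For a candidate $p\in\ell$, define its deficit
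$$g_p=\Big(1-\sum_{\ell'\ni p,\ \ell'\ne\ell}\mu_{\ell'}\Big)^+.$$
Suppose that $g_p>0$. Then pairs of $p$ of mass at least $g_p$ lie entirely on $\ell$, and the pairs of $p$ use mass at least $1+g_p$ of $\ell$. Hence $g_p\le\min\{1,\beta_\ell\}$, and the narrow queries on $\ell$ outside $S_p$ have mass at most $\beta_\ell-g_p$.

Call $\ell$ *heavy* if $\beta_\ell>0$. For a heavy line, Lemma 8 applied to its narrow queries gives
$$\sum_{p\in\ell}\frac{2g_p^2}{\beta_\ell(\beta_\ell+g_p)}\le1,\qquad\text{so}\qquad G_\ell:=\sum_{p\in\ell}g_p^2\le\min\Big\{\beta_\ell^2,\binom{\beta_\ell+1}2\Big\}.\tag{10}$$

**Step 3: counting.** Let $h$ be the number of heavy lines and $\beta$ the sum of their $\beta_\ell$. Let $\lambda$ be the mass of the other lines, and put $l=\lfloor\lambda\rfloor$. Then $h+\beta+\lambda<m$. By (10), $\sum G_\ell\le\binom{\beta+1}2$, where this and later sums run over the heavy lines.

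At most $\binom h2$ candidates lie on two heavy lines. The candidates on no heavy line satisfy the hypothesis of Lemma 9 for the other lines, so there are at most $\binom l2$ of them.

Let $L_\ell$ count the candidates whose only heavy line is $\ell$. Any other line meets $\ell$ at most once, so the sum of $1-g_p$ over these candidates is at most $\lambda$. By Cauchy–Schwarz, $L_\ell\le\lambda+\sqrt{L_\ell G_\ell}$, which implies $\sqrt{L_\ell}\le\sqrt\lambda+\sqrt{G_\ell}$. This gives the first bound below, and the inequality $1\le2(1-g)+g^2$ gives the second:
$$L_\ell\le\lambda+\beta_\ell\sqrt\lambda+G_\ell,\qquad L_\ell\le2\lambda+G_\ell.\tag{11}$$

Put $s=h+l$, $i=m-1-s\ge0$, $\zeta=l+1-\lambda\in(0,1]$ and $x_\ell=(L_\ell-l)^+$. Then
$$\beta<i+\zeta,\qquad L\le\binom s2+\sum x_\ell.$$

*Case 1: $i=0$.* Here $\beta<\zeta\le1$, so $G_\ell\le\beta_\ell$. If $x_\ell\ge1$, then
$$\zeta x_\ell\le x_\ell-1+\zeta=L_\ell-\lambda\le\beta_\ell(\sqrt\lambda+1).$$
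Summing gives $L<\binom{m-1}2+\sqrt m+1$.

*Case 2: $i\ge1$ and $s\ge5$.* By (11), $\sum x_\ell\le h+(i+1)\sqrt\lambda+\binom{i+2}2$. Since $\binom{m-1}2=\binom s2+is+\binom i2$,
$$L-\binom{m-1}2\le(i-1)(\sqrt\lambda+2-s)+(2\sqrt\lambda+3-l)\le5.$$
The last step uses $\sqrt\lambda\le\sqrt{s+1}\le s-2$ and $2\sqrt{l+1}\le l+2$.

*Case 3: $s\le4$.* If $h+\lambda\ge2$, then $\beta+1<m-1$, and the second bound in (11) gives
$$L\le\binom h2+\binom l2+2h(l+1)+\binom{m-1}2\le\binom{m-1}2+15.$$
If $h+\lambda<2$, every candidate lies on a heavy line, so $h=1$ and $\lambda<1$. The limit points are then collinear, so $\tau=0$ and there are no narrow queries. All deficits vanish, which gives the contradiction $L\le\lambda<1$.

This completes the proof of Theorem 1. ∎

## 8 Generalization to Higher Dimensions

Let $N_d^{\mathcal A}$ be the query complexity when all normals must lie in a set $\mathcal A$. When $\mathcal A$ is finite, nearly parallel queries are parallel, and the lower bound has no exceptions.

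**Theorem 3 (Finitely Many Directions).** *For all $d,L,\delta$ and every finite $\mathcal A$,*
$$\liminf_{\varepsilon\to0}\frac{N_d^{\mathcal A}(\varepsilon,\delta,L)}{\log(1/\varepsilon)}\ge m_d(L).$$
*If $L\ne\binom{m_d(L)}d$, the ratio converges to $m_d(L)$ for a suitable $\mathcal A$ and all small $\delta$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, suppose that $n/k\to W<\infty$. Let $V$ be an intersection of subspaces $a^\perp$ with $a\in\mathcal A$, allowing $V=\mathbb R^d$, and let $j=\dim V\ge1$.

Let $C$ be the grid cube of side $1/\lceil k\rceil$ containing $X^*$. Condition on $Y$, $C$ and the flat $X^*+V$. The target is uniform on the slice $C\cap(X^*+V)$. By Fubini's theorem, this slice has $j$-dimensional volume at least $k^{-j-1}$ with probability $1-O(1/k)$.

The queries that split the remaining part of the slice form a binary tree. By accuracy, each leaf has volume $O(\varepsilon^j)$. At most $2^r$ leaves have depth at most $r$. Taking $r=jk-(j+2)\log k$ shows that w.h.p. at least $r$ queries are not parallel to $V$ and pass within $\sqrt d/k$ of $X^*$.

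There are finitely many $V$, so Lemma 2 supplies $L$ separated points that have this property for every $V$. Pass to a subsequence along which they converge. Consider the finitely many hyperplanes $H$ through the limit points with normals in $\mathcal A$.

Let $\mu_H$ be the mass of the queries parallel to $H$ and within a small fixed distance of it. Choose that distance so that these sets of queries are disjoint. The total mass is at most $W$, and the hypothesis of Lemma 9 holds. Hence $L\le\binom{\lfloor W\rfloor}d$, and $W\ge m_d(L)$. ∎

## 9 Concluding Remarks

For almost every privacy level, the planar query complexity is that of bisecting an arrangement of lines. At $L=4$, a learner who uses structure at the intermediate scale $\varepsilon^{2/3}$ does strictly better. Three questions remain open.

First, when $L$ is just above a triangular number and $L\ne4$, Theorem 1 only places the coefficient in $(m-1,m]$. At $L=\binom m2$ the lower bound is $m$, but Proposition 1 attains it only if the adversary's success probability may exceed $1/L$ by an arbitrarily small amount.

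Second, we have not determined the coefficient for unrestricted learners when $d\ge3$. Lemma 9 holds in every dimension, but we lack suitable analogues of Proposition 2 and Lemma 8.

Third, our lower bounds hold for every $\delta$, whereas the matching strategies need $\delta$ to be small. The coefficient may be larger when $\delta$ approaches $L^{-1/d}$.

## Appendix A: Proofs

### A.1 Proof of Lemma 4

(a) Put the centroid of $C=C_{t-1}$ at the origin. A planar convex body with centroid $0$ satisfies $-C\subseteq2C$, so $C-C\subseteq3C$. Thus $X^*+k^{-2}(C-C)\subseteq C$ whenever $X^*\in(1-3k^{-2})C$, which fails with probability at most $6k^{-2}$.

Every chord of $C$ parallel to $H_t$ has length at most $2|C|/\omega_t$. So $\operatorname{dist}(X^*,H_t)\le k^{-2}\omega_t$ has probability at most $4k^{-2}$. Outside these two events, $X^*+k^{-2}(C-C)$ lies in $C$ and on the target's side of $H_t$. Now sum over the $O(k)$ values of $t$.

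(b) Fix $s,t_1,t_2$. Condition on the first $t_1$ responses, which determine $e$, and on the line $X^*+\mathbb Re$. The target is uniform on its chord. The queries in $(t_1,t_2]$ divide the chord into intervals, which are the leaves of a binary tree that branches at the cutting queries.

At each branching, the two possible values of $2^{-\iota_t}$ sum to $1$. So the sum of $2^{-\iota(T)}$ over the leaves is $1$. A leaf has conditional probability $2^{-(v_{t_2}(e)-v_{t_1}(e))}$, and hence
$$\mathbb E\,2^{v_{t_2}(e)-v_{t_1}(e)-\iota(T)}=1.$$
Apply Markov's inequality and a union bound over the $O(k^3)$ triples.

(c) There are two possible responses, so $\mathbb E[2^{\iota_t}\mid\text{past}]\le2$. Therefore $\mathbb E\,2^{\iota(T)-|T|}\le1$, and Markov's inequality applies. ∎

### A.2 Proof of Lemma 7

Number the elements consistently with the order. Among the largest families of disjoint incomparable pairs, choose one that maximizes the sum of the unpaired elements. The unpaired elements form a chain. If there is at most one, the first alternative holds. Otherwise let $y\prec x$ be the last two.

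Let $s$ be incomparable with $y$. Then $s$ is paired, say with $t$. If $t$ were incomparable with $y$, it would also be incomparable with $x$, and replacing $\{s,t\}$ by $\{s,y\}$ and $\{t,x\}$ would enlarge the family. If $t\succ y$, replacing $\{s,t\}$ by $\{s,y\}$ would increase the sum. Hence $t\prec y$.

Every successor of $y$ other than $x$ is paired. By the previous paragraph its partner is comparable with $y$, and the partner cannot precede $y$. So these successors are paired among themselves. Counting the two kinds of pairs proves the lemma. ∎

### A.3 Proof of Lemma 9

We use the following form of Hörmander's theorem (Hörmander, 1965; Hörmander, 1994, Theorem 4.2.6).

> Let $\varphi$ be plurisubharmonic on $\mathbb C^d$, let $\gamma>0$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form for which the right side below is finite. Then $\bar\partial u=g$ has a solution with
> $$\gamma\int|u|^2e^{-\varphi}(1+|z|^2)^{-\gamma}\le\int|g|^2e^{-\varphi}(1+|z|^2)^{2-\gamma}.$$

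Choose $\gamma>0$ with $(1+\gamma)\Lambda+\gamma<\lfloor\Lambda\rfloor+1$. Complexify each $H$, and let $f_H$ be an affine function defining it. For $\eta>0$ put
$$\varphi_\eta=(1+\gamma)\sum_H\mu_H\ln(|f_H|^2+\eta^2),\qquad d\sigma_\eta=e^{-\varphi_\eta}(1+|z|^2)^{-\gamma}\,dz,$$
where $dz$ is Lebesgue measure. The function $\varphi_\eta$ is plurisubharmonic. Choose disjoint closed balls $B_p\subset\mathbb C^d$ centred at the points $p\in Z$, each meeting only the hyperplanes through its centre.

*Claim: as $\eta\to0$, the normalized restriction of $\sigma_\eta$ to $B_p$ converges weakly to the point mass at $p$.*

Take $p=0$, and suppose that a subsequential limit $\sigma$ has mass away from $0$. Classify the points of $B_p$ by the set of hyperplanes containing them. We obtain an intersection $F\ne\{0\}$ of hyperplanes through $0$, possibly $\mathbb C^d$, and a compact set $K\subset F\cap B_p$ with $\sigma(K)>0$. The set $K$ avoids every hyperplane that does not contain $F$.

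Write $z=(z',z'')\in F\oplus F^\perp$. The factors of $e^{-\varphi_\eta}$ with $H\supseteq F$ depend only on $z''$. Let $\Psi_\eta(\rho)$ be the integral of their product over $|z''|\le\rho$, with $\Psi_\eta=1$ if $F=\mathbb C^d$. In the next two displays, $\rho$ is small, $\eta\le\rho$, and the constants depend on neither.

The other factors are bounded on the open $\rho$-neighbourhood $K_\rho$ of $K$, so
$$\sigma_\eta(K_\rho)\le C\,\Psi_\eta(\rho).$$
On the set $\{|z'|,|z''|\le\rho\}$, the hypothesis shows that the other factors have product at least $c\rho^{-2(1+\gamma)\dim F}$, where $\dim F$ is the complex dimension. Integrating over this set gives
$$\sigma_\eta(B_p)\ge c'\rho^{-2\gamma\dim F}\,\Psi_\eta(\rho).$$
Hence $\sigma(K)\le\liminf\sigma_\eta(K_\rho)/\sigma_\eta(B_p)=O(\rho^{2\gamma})$. Letting $\rho\to0$ contradicts $\sigma(K)>0$ and proves the claim.

Let $\chi_p$ be a smooth cutoff function supported in $B_p$ and equal to $1$ near $p$. By the claim, $\|\bar\partial\chi_p\|=o(\|\chi_p\|)$ in $L^2(\sigma_\eta)$ as $\eta\to0$. Hörmander's theorem gives $u_p$ with $\bar\partial u_p=\bar\partial\chi_p$ and $\|u_p\|=o(\|\chi_p\|)$. The $\chi_p$ are orthogonal, so for small $\eta$ the entire functions $P_p=\chi_p-u_p$ are linearly independent.

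By the choice of $\gamma$, each of them satisfies
$$\int|P_p|^2(1+|z|^2)^{-\lfloor\Lambda\rfloor-1}\,dz<\infty.$$
Monomials are orthogonal on spheres about the origin. A monomial of degree $j$ satisfies this condition only if $j+d<\lfloor\Lambda\rfloor+1$. So each $P_p$ is a polynomial of degree at most $\lfloor\Lambda\rfloor-d$. These polynomials form a space of dimension $\binom{\lfloor\Lambda\rfloor}d$, which therefore bounds $|Z|$. ∎
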